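# On Gradient Flow and Low-Norm Interpolation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with many weak "junk" features, Zhou, Sutherland and Srebro showed that every interpolator of nearly minimal norm has nearly optimal risk. This can explain the success of a neural network only if training reaches such an interpolator. We show that the sharp uniform convergence bound is, up to the slope of the activation, a Lyapunov function for unregularized gradient flow. Consequently, the *test* error at interpolation is bounded by the *training* error early in training. For two-layer leaky ReLU networks of any width with slope $c$, this holds up to a factor $c^{-2}$, and some such factor is necessary. For deep ReLU networks with one additional linear unit, and either a norm cap on the upper layers or a multiplier on that unit, it holds with factor one. All layers are trained, and no model is assumed for the labels. We deduce that gradient flow run to exact interpolation is universally consistent in this setting, and that it learns from polynomially many samples a target on which kernel methods fail.

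## 1 Introduction

A predictor can fit noisy labels exactly and still approach the Bayes risk. For linear predictors this is now well understood [2, 3, 16]. One explanation, due to Zhou, Sutherland and Srebro [29], is uniform convergence of low-norm interpolators. In their junk-features model, the worst interpolator with $\alpha$ times the minimal norm has $\alpha^2$ times the Bayes risk. They argued that the case $\alpha>1$ is the important one, because the training of a nonlinear model cannot be expected to minimize the norm exactly.

This leaves open which $\alpha$ training achieves. Consistency requires $\alpha\to1$, so a bound with an unspecified constant is of no use. Moreover, with the square loss, gradient flow in general minimizes no explicit regularizer, even for a single ReLU neuron [26].

Analyses of trained networks have therefore taken other routes. In classification, interpolation learning is known for specific cluster or patch distributions with the output layer frozen [6, 10, 15, 27], and for a constant target under assumptions on the limit of training [17]. In regression it is known for linear networks [7], and for networks that reduce to kernel methods [12, 18]. Dynamical mean-field methods reach beyond the kernel regime [19, 20], and predict that a network can unlearn its features while it fits noise [20]. We know of no proof that gradient flow on a nonlinear network can learn features, interpolate noisy regression labels, and be consistent.

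We give such a proof by bounding $\alpha$. In the junk-features model, networks obey a uniform convergence bound with leading constant one (Theorem 3.1). Our main observation is that gradient flow, which sees only the training loss, essentially *decreases this bound* (Theorem 4.1). At any sufficiently early time $s$ the bound is just the training error, and so

$$L_{\mathcal D}(\theta(\infty))\le c^{-2}L_{\mathbf S}(\theta(s))+o_P(1).$$

Here $c$ is the slope of a two-layer leaky ReLU network (Theorem 4.2). For deep ReLU networks with a linear unit, $c=1$ (Theorem 4.4). The factor cannot be dropped for any $c<1$, even if training starts from the Bayes predictor (Proposition 4.3).

These results need no information about what the network learns or how it learns it. They turn a guarantee on the early training loss into a guarantee for the final interpolator. We use them to prove universal consistency (Theorem 5.1) and a separation from kernel methods (Theorem 5.2).

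## 2 Problem setting

We observe $n$ i.i.d. pairs $(x_i,y_i)\sim\mathcal D$. Limits are as $n\to\infty$, and everything may depend on $n$ unless it is called fixed.

**A.** The input is $x=(x_S,x_J)$. The pair $(x_S,y)\in\mathbb R^{d_S}\times\mathbb R$ has any law for which $y^2$ is uniformly integrable in $n$ and the Bayes risk $\sigma^2=\mathbb E(y-\mathbb E[y\mid x_S])^2$ is bounded away from zero. Independently, $x_J\sim\mathcal N(0,\frac{\lambda}{d_J}I_{d_J})$. For some $R$ with $\mathbb E[\|x_S\|^2\mathbf 1\{\|x_S\|>R\}]\le R^2/n$, we have

$$R^2\log^4n\le\lambda=o(n),\qquad n=o(d_J).$$

For standard Gaussian $x_S$ one can take $R^2=O(d_S+\log n)$. Biases are modeled by a constant coordinate of $x_S$. We study two kinds of network, each with a norm $B=N+\Pi$.

**B.** The network is $f_\theta(x)=\sum_{k=1}^m a_k\varphi(\langle w_k,x\rangle)$, where $\varphi(t)=\max(t,ct)$ and $c\in(0,1]$ is bounded away from zero. We set $N(\theta)=\frac12\|\theta\|^2$, $\Pi=0$ and $G=1$.

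**C.** The network has fixed depth $L\ge2$, arbitrary widths, and one linear unit:

$$f_\theta(x)=G\,a\langle w,x\rangle+\bar W_L\big[\cdots\bar W_2[W_1x]_+\cdots\big]_+,\qquad \bar W_j=\frac{W_j}{\max(1,\|W_j\|_F/K)}.$$

The multiplier is $G\ge1$ and the cap is $K\in[1,\infty]$. Below the cap, the second term is an ordinary ReLU network. We set $N(\theta)=\frac G2(a^2+\|w\|^2)$, $\Pi(\theta)=\|W_1\|_F\prod_{j\ge2}\|\bar W_j\|_F$ and $c=1$.

Let $\|\cdot\|_{\mathcal D}$ be the norm of $L^2(\mathcal D)$, and let $\langle g,h\rangle_{\mathbf S}=\frac1n\sum_ig_ih_i$ be the empirical inner product. The risks are $L_{\mathcal D}(\theta)=\|y-f_\theta\|_{\mathcal D}^2$ and $L_{\mathbf S}(\theta)=\|y-f_\theta\|_{\mathbf S}^2$. We split first-layer weights into signal and junk parts, $w=(u,v)$, and the design matrix as $X=(X_S,X_J)$. Let $\kappa$ and $\bar\kappa$ be the smallest and largest of the $n$ singular values of $X_J/\sqrt n$. Standard bounds for Gaussian matrices give

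$$\kappa,\ \bar\kappa=(1+o_P(1))\,\tau,\qquad\text{where }\tau=\sqrt{\lambda/n}\to0.\tag{1}$$

A *gradient flow* is a locally absolutely continuous curve in all the parameters such that, for almost every $t$,

$$\dot\theta=\frac1n\sum_{i=1}^n r_i\,g_i,\qquad r_i=y_i-f_\theta(x_i).$$

Here $g_i$ is a convex combination of gradients of $\theta\mapsto f_\theta(x_i)$ computed by backpropagation, where each kink may be assigned any slope between its one-sided slopes. Our results hold for every such curve. We write $\rho(t)=\sqrt{L_{\mathbf S}(\theta(t))}$.

**Lemma 2.1.** *From any initialization a gradient flow exists for all time. Every gradient flow satisfies $-\rho\dot\rho=\|\dot\theta\|^2$ almost everywhere, and*

$$\|\theta(t)-\theta(0)\|^2\le\tfrac12t\rho(0)^2,\qquad\Big(\int_0^t\|\dot\theta\|\Big)^2\le\rho(0)\int_0^t\rho.\tag{2}$$

Proofs that are omitted or sketched in the main text appear in full in the appendix.

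**Relationship to previous settings.** Setting A is the junk-features model of [29], except that the signal need not be Gaussian, the labels need not be linear, and $\lambda$ must grow at least polylogarithmically. Shamir [22] studied linear predictors and single neurons in a similar extension. Our flows do not stay near their initialization: they start with $\tau B\to0$, while Theorem 3.1 shows that every interpolator has $\tau B\ge\sigma-o_P(1)$.

## 3 Uniform convergence for low-norm networks

The bound proposed in [29] says that interpolators of norm $B$ have risk at most about $B^2\,\mathbb E\|x\|^2/n$. It was proved for Gaussian linear models in [16], and extended to networks with one shared first-layer vector in [28]. In Setting A we have $\mathbb E\|x\|^2/n=(1+o(1))\tau^2$, and the bound holds for our networks.

**Theorem 3.1.** *In Setting A with either B or C, there is $\Delta=o_P(1)$ such that, for all widths and all $\theta$,*

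$$\sqrt{L_{\mathcal D}(\theta)}\le\sqrt{L_{\mathbf S}(\theta)}+(1+\Delta)\,\tau B(\theta)+\Delta.$$

*Proof sketch.* Replacing $x_J$ by zero changes the training predictions by at most $\bar\kappa B$, and the test predictions by much less. What remains is a function of $x_S$, to which we apply the optimistic rate of [23]. The large constants in that result multiply $R$ rather than $\sqrt\lambda$, so they do not affect the leading term. ∎

## 4 Gradient flow finds low-norm interpolators

To show consistency through Theorem 3.1, we need training to end with $\tau B\le\sigma+o_P(1)$. The next result is deterministic, and assumes nothing about the width, the initialization or the labels.

**Theorem 4.1.** *In Setting B or C, every gradient flow satisfies, almost everywhere,*

$$-\dot\rho\ge c\kappa\,|\dot N|\qquad\text{and}\qquad-\dot\rho\ge(cG\kappa)^2\|a\|^2\rho.\tag{3}$$

*In particular, $\sqrt{L_{\mathbf S}}+c\kappa N$ is nonincreasing.*

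*Proof.* View the linear unit of Setting C as a layer with $m=1$ and $c=1$. For some slopes $\chi_{ik}\in[c,1]$ with $\chi_{ik}\langle w_k,x_i\rangle=\varphi(\langle w_k,x_i\rangle)$,

$$\dot a_k=\frac Gn\sum_ir_i\,\varphi(\langle w_k,x_i\rangle),\qquad\dot w_k=\frac{Ga_k}n\sum_ir_i\chi_{ik}x_i.$$

Thus $a_k\dot a_k=\langle w_k,\dot w_k\rangle$, which is the balance identity of [9], and $\dot N=2G\langle a,\dot a\rangle$. Since $XX^{\mathsf T}\succeq X_JX_J^{\mathsf T}\succeq n\kappa^2I$, we also have $\|\dot w_k\|\ge cG\kappa\rho|a_k|$. By Lemma 2.1,

$$-\rho\dot\rho\ \ge\ \|\dot a\|^2+(cG\kappa\rho)^2\|a\|^2\ \ge\ 2cG\kappa\rho\,\|a\|\|\dot a\|\ \ge\ c\kappa\rho\,|\dot N|.$$

Divide by $\rho$. If $\rho$ reaches zero, the flow stops and (3) is trivial. ∎

The closest argument we know is that of Oymak and Soltanolkotabi [21], who trade the residual against the distance traveled when the Jacobian stays well conditioned. Here the Jacobian grows without bound, and we need the exact constant. Slope-dependent approximate margin maximization was used for leaky ReLU classifiers in [15]. For orthogonal inputs and small initialization, convergence to a minimal-norm interpolator was shown in [5].

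By (1), the monotone quantity in Theorem 4.1 matches the bound of Theorem 3.1 up to the factor $c$. Hence, uniformly over $t\ge s\ge0$,

$$\sqrt{L_{\mathcal D}(\theta(t))}\le(1+o_P(1))\Big[\frac{\rho(s)}c+\tau N(\theta(s))+\tau\Pi(\theta(t))\Big]+o_P(1).\tag{4}$$

The middle term is small at early times, because (2) gives

$$N(\theta(s))\le2N(\theta(0))+\tfrac12Gs\rho(0)^2.\tag{5}$$

### 4.1 Leaky ReLU networks

**Theorem 4.2.** *In Settings A and B, take any width and any initialization with $\tau\|\theta(0)\|^2=o_P(1)$ and $L_{\mathbf S}(\theta(0))=O_P(1)$. For any $s=o(1/\tau)$,*

$$\sup_{t\ge s}L_{\mathcal D}(\theta(t))\le c^{-2}L_{\mathbf S}(\theta(s))+o_P(1).$$

*If the training loss is ever smaller than $\|y\|_{\mathbf S}^2$, the flow converges to an interpolator.*

*Proof.* The bound follows from (4) and (5), since $\Pi=0$.

For convergence, note that $\kappa>0$ almost surely, so $\theta(t)$ is bounded by Theorem 4.1. If $\rho(t_0)<\|y\|_{\mathbf S}$, then for $t\ge t_0$,

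$$0<\|y\|_{\mathbf S}-\rho(t_0)\le\|f_\theta\|_{\mathbf S}\le\|a\|\,\|\theta\|\,\|X\|/\sqrt n.$$

So $\|a\|$ is bounded below, and $\rho$ decays exponentially by (3). By (2), the trajectory has finite length. ∎

Suppose the training loss reaches $\sigma^2$ by time $s$. Then Theorem 4.1 gives $\tau N(\theta(\infty))\le\sigma/c+o_P(1)$, so gradient flow achieves $\alpha\le1/c+o_P(1)$. The factor $c^{-2}$ is the $\alpha^2$ of [29]. Some loss of this kind is unavoidable.

**Proposition 4.3.** *Fix $c<1$. There is a distribution in Setting A and a network in Setting B such that gradient flow, started from the Bayes predictor, converges with probability tending to one to an interpolator with*

$$L_{\mathcal D}(\theta(\infty))=\frac{(1+c)^2}{4c}\,\sigma^2+o_P(1).$$

The proof adapts Shamir's observation that a single neuron interpolates $\varphi^{-1}(y)$ linearly [22]. The factor is larger than one, and diverges as $\varphi$ approaches the ReLU. So junk features alone do not make interpolation harmless for every network and initialization.

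### 4.2 Deep ReLU networks

A linear unit removes this obstruction. Let

$$\ell^2=\frac{1}{G\tau}\log\frac1{G\tau},\qquad\text{and assume}\qquad G\tau\to0,\qquad\tau\,\ell\,\min(K,\ell)^{L-1}\to0.\tag{6}$$

Two cases are of particular interest.

- *No multiplier:* $G=1$ and $K^{2(L-1)}\tau\log(1/\tau)\to0$. Any fixed cap works, so nothing about the network needs to depend on $n$.
- *No cap:* $K=\infty$ and $\tau^{2/L-1}\log(1/\tau)\ll G\ll1/\tau$. For $L=2$, the multiplier need only grow slightly faster than a logarithm.

**Theorem 4.4.** *In Settings A and C, assume (6). Start from $a=1$, $w=0$ and any $W_1,\dots,W_L$ with $\|\theta(0)\|=O_P(\ell)$ and $L_{\mathbf S}(\theta(0))=O_P(1)$. With probability tending to one, the flow converges to an interpolator. For any $s=o(1/(G\tau))$,*

$$\sup_{t\ge s}L_{\mathcal D}(\theta(t))\le L_{\mathbf S}(\theta(s))+o_P(1).$$

*Proof sketch.* By (4), it is enough to show that $\tau\Pi$ stays small. Uniform convergence puts the label vector at distance at least $\sigma/2$ from the convex hull of all networks of small norm. Duality then gives a single direction in $\mathbb R^n$ that is correlated with the residual of every such network. Whatever the ReLU layers do, this direction makes the linear unit grow exponentially, and (3) then forces the residual to decay. We obtain $\int_0^\infty\rho=O_P(\ell^2)$. The whole trajectory therefore has length $O_P(\ell)$, which is too short for the ReLU layers to fit the noise. ∎

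Suppose that the network, its initialization, the time $s$ and the law of $(x_S,y)$ are fixed. Then $f_{\theta(s)}$ is $O_P(1)$-Lipschitz and depends negligibly on $x_J$, so the uniform law of large numbers gives $L_{\mathbf S}(\theta(s))=L_{\mathcal D}(\theta(s))+o_P(1)$. Theorem 4.4 then says that training to interpolation is asymptotically as good as stopping at any fixed time.

## 5 Consistency from random initialization

It remains to show that the training loss reaches $\sigma^2$ early. In this section, first-layer weights on junk coordinates start at zero.

**Theorem 5.1.** *In Setting A, fix any law of $(x_S,y)$ for which $x_S$ has a coordinate equal to $1$. Initialize the $m$ nonlinear units of the first layer at $(\omega_k,0)$, with $\omega_k\sim\mathcal N(0,I_{d_S})$ independent.*

*(i) In Setting B, let $a(0)=0$, $m\tau\to0$ and $m(1-c)^2\to\infty$.*

*(ii) In Setting C, assume (6), $m\to\infty$, $m=O(\ell^2)$ and $K\ge2\sqrt m$. Start from $a=1$, $w=0$ and $W_L=0$, with $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ having independent $\mathcal N(0,2/m)$ entries.*

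*In both cases, with probability tending to one the flow converges to an interpolator, and $L_{\mathcal D}(\theta(\infty))\le\sigma^2/c^2+o_P(1)$. It is thus consistent in case (ii), and in case (i) whenever $c\to1$.*

In the proof, the signal is first fit by the last layer, as in [8]. The next result needs the first layer to learn. It uses a fixed architecture with three hidden units.

**Theorem 5.2.** *In Setting A, let $d=d_S\to\infty$, $x_S\sim\mathcal N(0,I_d)$ and $y=|\langle e,x_S\rangle|+\epsilon$. Here $e$ is a unit vector, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma$ fixed. In Setting C take $L=2$, $G=1$ and $K=2$. Start from $a=1$, $w=0$ and $W_2=(1,1)$, with the rows of $W_1$ equal to $\pm(\omega,0)$ for a uniformly random unit vector $\omega$.*

*(i) There is an absolute constant $C_0$ such that, if $\tau\le d^{-C_0}$, then with probability tending to one the flow converges to an interpolator, and $L_{\mathcal D}(\theta(\infty))=\sigma^2+o_P(1)$.*

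*(ii) If $n$ is at most polynomial in $d$, any predictor in the span of $k(x_1,\cdot),\dots,k(x_n,\cdot)$, for a kernel $k$ independent of $e$, has excess risk bounded away from zero on average over uniform $e$.*

Both parts apply, for example, when $\lambda=d^2$, $n=\lceil d^{2C_0+2}\rceil$ and $d_J=n^2$.

## 6 Discussion

Uniform convergence of low-norm interpolators can account for the output of an actual training procedure on a nonlinear network. We never characterize that output. It is enough to control its norm, because the rate at which gradient flow exchanges norm for training error matches the rate in the generalization bound.

The results have limits. They concern gradient flow rather than finite step sizes, and they need $d_J\gg n$. Exact consistency needs either a slope tending to one, or a linear unit together with a cap or multiplier. We do not prove it for an unmodified ReLU network. Proposition 4.3 suggests that such a result would have to use the width and the randomness of the initialization. For leaky ReLU networks, the worst-case factor lies between $(1+c)^2/(4c)$ and $c^{-2}$, and its exact value is open.

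## Broader Impact

This work is theoretical. It bounds average test error, and gives no assurance about the privacy or robustness of networks that memorize their training labels.

## A Proofs for Section 2

*Proof of Lemma 2.1.* The argument is standard [4]. The set of permitted velocities is nonempty, compact and convex, and is upper semicontinuous in $\theta$. Hence local solutions exist [1, Chapter 2].

An absolutely continuous function has zero derivative almost everywhere on each of its level sets. So at almost every time, any quantity lying at a kink has zero derivative, and the slope assigned to that kink does not matter. Induction over the layers gives $\frac d{dt}f_\theta(x_i)=\langle g_i,\dot\theta\rangle$. Therefore $-\rho\dot\rho=\|\dot\theta\|^2$.

It follows that $\int\|\dot\theta\|^2\le\rho(0)^2/2$ and $\int_{\{\rho>0\}}\|\dot\theta\|^2/\rho\le\rho(0)$. Cauchy–Schwarz gives both parts of (2). The first part rules out blow-up in finite time. ∎

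## B Proofs for Section 3

Let $\mathcal G$ be the convex hull of the following functions of $x_S$: the neurons $\pm\varphi(\langle u,\cdot\rangle)$ with $\|u\|\le1$, and, in Setting C, the depth-$L$ ReLU networks whose layers have Frobenius norm at most $1$. Each $g\in\mathcal G$ is $1$-Lipschitz and vanishes at the origin. We use two published results.

- By [11, Theorem 1], on $n$ inputs of norm at most $R$, depth-$L$ networks with a $1$-Lipschitz positively homogeneous activation and layers of Frobenius norm at most $1$ have Rademacher complexity at most $(\sqrt{2L\log2}+1)R/\sqrt n$. So $\mathcal G$ has complexity $O(R/\sqrt n)$.
- Let $\mathcal H$ be a class of functions bounded by $M$, with Rademacher complexity at most $\mathfrak R$ on every sample of size $n$. By [23, Theorem 1] for the square loss, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

$$\|h\|_{\mathcal D}\le\|h\|_{\mathbf S}+C\Big(\mathfrak R\log^{3/2}n+M\sqrt{\log(1/\delta)/n}\Big).$$

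**Lemma B.1.** *There is $\Delta_0=o_P(1)$ such that, for all $\beta\ge0$ and $g\in\beta\mathcal G$,*

$$\|y-g\|_{\mathcal D}\le\|y-g\|_{\mathbf S}+\Delta_0(1+\tau\beta).$$

*Proof.* Let $\bar x=x_S\mathbf 1\{\|x_S\|\le R\}$ and $\bar y=y\mathbf 1\{|y|\le n^{1/4}\}$. Consider the functions $g(\bar x)-t\bar y$ with $g\in\mathcal G$ and $|t|\le\tau$. They are bounded by $M=R+\tau n^{1/4}$, and their Rademacher complexity is $O(M/\sqrt n)$. With $\delta=1/n$, the error term above is $O(M\log^{3/2}n/\sqrt n)=o(\tau)$.

Removing the truncation changes each function by at most $\|x_S-\bar x\|+\tau|y-\bar y|$. By Setting A, this has population norm $o(\tau)$. By Markov's inequality, it has empirical norm $o_P(\tau)$. Thus, for some $\Delta_0=o_P(1)$,

$$\|g-ty\|_{\mathcal D}\le\|g-ty\|_{\mathbf S}+\Delta_0\tau\qquad\text{for all }g\in\mathcal G,\ |t|\le\tau.$$

Given $g\in\beta\mathcal G$, let $\beta'=\max(\beta,1/\tau)$, and apply this to $g/\beta'$ with $t=1/\beta'$. ∎

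*Proof of Theorem 3.1.* Let $f_\theta^0(x)=f_\theta(x_S,0)$, and let $V_1$ consist of the junk columns of $W_1$. Then

$$|f_\theta(x)-f^0_\theta(x)|\le G\sum_k|a_k|\,|\langle v_k,x_J\rangle|+\|V_1x_J\|\prod_{j\ge2}\|\bar W_j\|_F,$$

where the last term is absent in Setting B. Since $G\sum_k|a_k|\|w_k\|\le N$, homogeneity and the triangle inequality give

$$f^0_\theta\in B(\theta)\mathcal G,\qquad\|f_\theta-f_\theta^0\|_{\mathbf S}\le\bar\kappa B(\theta),\qquad\|f_\theta-f^0_\theta\|_{\mathcal D}\le\sqrt{\lambda/d_J}\,B(\theta).\tag{7}$$

By Lemma B.1,

$$\|y-f_\theta\|_{\mathcal D}\le\|y-f_\theta\|_{\mathbf S}+\big(\bar\kappa+\sqrt{\lambda/d_J}+\Delta_0\tau\big)B(\theta)+\Delta_0.$$

The coefficient of $B(\theta)$ is $(1+o_P(1))\tau$, by (1) and $n=o(d_J)$. ∎

## C Proofs for Section 4

### C.1 The factor cannot be removed (Proposition 4.3)

Let $x_S=1$. Let $y=1$ with probability $1/(1+c)$, and $y=-1$ otherwise. Then $\mu=\mathbb Ey=(1-c)/(1+c)$ and $\sigma^2=4c/(1+c)^2$. Take $m=1$, and start from $a=u=\sqrt\mu$ and $v=0$. This network is the Bayes predictor.

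With probability tending to one, $L_{\mathbf S}(\theta(0))<1=\|y\|_{\mathbf S}^2$. Then $a$ never vanishes, and the flow converges to an interpolator by Theorem 4.2. In the limit,

$$a(u\mathbf 1+X_Jv)=\tilde Y,\qquad\tilde Y_i=\varphi^{-1}(y_i).$$

The variables $\tilde Y_i\in\{1,-1/c\}$ are i.i.d. with mean zero.

Let $q=(X_JX_J^{\mathsf T})^{-1}\mathbf 1$. The formula for $\dot w$ gives $\dot u=\langle q,X_J\dot v\rangle$, so $u-\langle q,X_Jv\rangle=\sqrt\mu$ at all times. Multiplying by $a$, we get in the limit

$$au\,(1+\langle q,\mathbf 1\rangle)=a\sqrt\mu+\langle q,\tilde Y\rangle.$$

By (1), $\|\lambda q-\mathbf 1\|=o_P(\sqrt n)$. Hence $\tau^2\langle q,\mathbf 1\rangle\to1$ and $\tau^2\langle q,\tilde Y\rangle\to0$ in probability. Theorem 4.1 gives $N=O_P(1/\tau)$, so $\tau^2a=o_P(1)$. Therefore $au=o_P(1)$.

By (7), the limiting network has $\|f_\theta\|_{\mathcal D}=o_P(1)$. Its risk tends to $\mathbb Ey^2=1=\frac{(1+c)^2}{4c}\sigma^2$. ∎

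### C.2 Deep networks (Theorem 4.4)

The balance identity gives $a^2=1+\|w\|^2$. So $a\ge1$ and $N=Ga^2-G/2$. Let $\beta=\sigma/(8\tau)$, and let $T\le\infty$ be the first time at which $\Pi\ge\beta/2$. By (6), $\tau\Pi(\theta(0))=o_P(1)$, so $T>0$ with probability tending to one.

*A direction correlated with every small-norm residual.* Let $Y$ be the label vector, and define the convex set

$$\mathcal C=\big\{(g(x_{S,i}))_{i\le n}+z:\ g\in\beta\mathcal G,\ \|z\|_{\mathbf S}\le\sigma/4\big\}.$$

Every $g$ has $\|y-g\|_{\mathcal D}\ge\sigma$. By Lemma B.1 and (1), with probability tending to one, $Y$ is at $\|\cdot\|_{\mathbf S}$-distance at least $\sigma/2$ from $\mathcal C$, and $\bar\kappa\le2\tau$. We work on this event.

Projecting $Y$ onto the closure of $\mathcal C$ gives $\zeta\in\mathbb R^n$ with $\|\zeta\|_{\mathbf S}=1$ and $\langle\zeta,Y-h\rangle_{\mathbf S}\ge\sigma/2$ for all $h\in\mathcal C$. By (7), the predictions of any network with $B\le\beta$ lie in $\mathcal C$. Hence

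$$\langle\zeta,r(t)\rangle_{\mathbf S}\ge\sigma/2\qquad\text{on the set }I=\{t\in[0,T):Ga(t)^2<\beta/2\}.$$

*Each interval in $I$ is short.* Let $p=X_J^{\mathsf T}(X_JX_J^{\mathsf T})^{-1}\zeta$, so that $X_Jp=\zeta$ and $\|p\|\le1/\kappa$. Set $Z=\kappa\langle p,v\rangle$. Then $1+Z^2\le a^2$ and $\dot Z=G\kappa a\langle\zeta,r\rangle_{\mathbf S}$. On $I$ we therefore have

$$\frac d{dt}\operatorname{arsinh}Z=\frac{\dot Z}{\sqrt{1+Z^2}}\ge\frac{G\kappa\sigma}2,\qquad|Z|\le\sqrt{\beta/G}.$$

So each connected component of $I$ has length at most

$$\frac{4\operatorname{arsinh}\sqrt{\beta/G}}{G\kappa\sigma}=O_P(\ell^2).$$

*Few of these intervals matter.* Call a component of $I$ *low* if it contains a time with $Ga^2\le\beta/4$. Between such times in different components, $Ga^2$ rises to $\beta/2$. By (3), the total variation of $Ga^2$ is at most $\rho(0)/\kappa$. So the number of low components is at most $1+4\rho(0)/(\kappa\beta)=O_P(1)$. Together they contribute $O_P(\ell^2)$ to $\int_0^T\rho$.

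At all other times before $T$ we have $Ga^2>\beta/4$, and (3) gives $\rho\le-4\dot\rho/(G\kappa^2\beta)$. These times contribute at most $4\rho(0)/(G\kappa^2\beta)=O_P(1/(G\tau))$. Hence $\int_0^T\rho=O_P(\ell^2)$.

*Conclusion.* By (2), the trajectory up to time $T$ has length $O_P(\ell)$. So $\sup_{t<T}\|\theta(t)\|=O_P(\ell)$, and by (6),

$$\tau\sup_{t<T}\Pi(\theta(t))=O_P\big(\tau\ell\min(K,\ell)^{L-1}\big)=o_P(1).$$

If $T$ were finite, continuity would make the left side equal to $\sigma/16$. Thus $T=\infty$ with probability tending to one. The trajectory then has finite length, and $\rho\to0$ because $\rho$ is monotone and integrable. Finally, $\tau N(\theta(s))=o_P(1)$ by (5), and (4) gives the risk bound. ∎

## D Proofs for Section 5

### D.1 Universal consistency (Theorem 5.1)

In both cases $f_{\theta(0)}=0$ and $\|\theta(0)\|^2=O_P(m)$, so the conditions on the initialization in Theorems 4.2 and 4.4 hold. We show that $L_{\mathbf S}(\theta(s))\le\sigma^2+o_P(1)$, with $s=1$ in case (i) and $s=m^{-1/2}$ in case (ii).

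ReLU neurons with biases span a dense subspace of $L^2$ of the law of $x_S$ [13]. Each neuron is an $L^2$ limit of functions

$$g(x)=\mathbb E_\omega\big[h(\omega)[\langle\omega,x_S\rangle]_+\big]\qquad\text{with }h\text{ bounded},$$

obtained by averaging over small balls. These functions form a linear space, so they too are dense. It therefore suffices to fix one such $g$ and prove $L_{\mathbf S}(\theta(s))\le\|y-g\|_{\mathcal D}^2+o_P(1)$.

Let $b$ be the output layer, which is $a$ in case (i) and $W_L$ in case (ii). Let $\Phi_t(x)$ be the last hidden layer at time $t$. By (2), the parameters move by $D=O_P(\sqrt s)$ on $[0,s]$. In case (ii) the middle layers start with Frobenius norm $(1+o_P(1))\sqrt{2m}$, so with probability tending to one the cap is inactive on $[0,s]$.

For a reference vector $b^*$, let $f_t^*=\langle b^*,\Phi_t\rangle$. Let $E=\|b-b^*\|^2$ in case (i), and $E=\|b-b^*\|^2+\|w\|^2$ in case (ii). Then

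$$\dot E=2\langle r,f_\theta-f_t^*\rangle_{\mathbf S}\le\|y-f_t^*\|_{\mathbf S}^2-\rho^2.$$

Integrating, and using that $\rho$ is nonincreasing,

$$L_{\mathbf S}(\theta(s))\le\|b^*\|^2/s+\sup_{t\le s}\|y-f_t^*\|^2_{\mathbf S}.$$

By the law of large numbers, it remains to find $b^*$ with $\|b^*\|^2/s=o_P(1)$ and $\sup_{t\le s}\|f_t^*-g\|_{\mathbf S}=o_P(1)$. We will use that $\|X\|/\sqrt n=O_P(1)$.

*Case (i).* Let $\tilde h(\omega)=(h(\omega)+ch(-\omega))/(1-c^2)$. Since $\varphi(t)=[t]_+-c[-t]_+$, we have $g(x)=\mathbb E_\omega[\tilde h(\omega)\varphi(\langle\omega,x_S\rangle)]$. Take $b_k^*=\tilde h(\omega_k)/m$. Both $\|b^*\|^2$ and $\mathbb E\|f_0^*-g\|_{\mathbf S}^2$ are $O(1/(m(1-c)^2))=o(1)$. Also,

$$\|f_t^*-f_0^*\|_{\mathbf S}\le\|b^*\|\,D\,\|X\|/\sqrt n=o_P(1).$$

For interpolation, Theorem 4.2 needs the loss to drop below its initial value. This happens if $\sum_iy_i\varphi(\langle\omega_1,x_{S,i}\rangle)\ne0$, since then $\dot a_1\ne0$ near $t=0$. Condition on $\omega_1$. The summands are i.i.d., and they are nondegenerate uniformly in $c$, because $\sigma>0$ and $\langle\omega_1,x_S\rangle\ne0$ almost surely. So the probability that their sum vanishes tends to zero.

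*Case (ii).* Let $H_j(x)$ be the $j$-th hidden layer at initialization. Then $\frac1n\sum_i\|H_j(x_i)\|^2=O_P(m)$. Define $b^{(1)}_k=h(\omega_k)/m$ and $b^{(j+1)}=W_{j+1}b^{(j)}$, so that $\|b^{(j)}\|^2=O_P(1/m)$. As in case (i), $\|\langle b^{(1)},H_1\rangle-g\|_{\mathbf S}=o_P(1)$.

Given the earlier layers, $\langle b^{(j+1)},H_{j+1}(x)\rangle$ is a sum of $m$ independent terms. It has mean $\langle b^{(j)},H_j(x)\rangle$ and variance at most $12\|b^{(j)}\|^2\|H_j(x)\|^2/m$. By induction, $b^*=b^{(L-1)}$ satisfies $\|f_0^*-g\|_{\mathbf S}=o_P(1)$. Moreover, $\|b^*\|^2/s=O_P(m^{-1/2})$.

The middle layers have operator norm $O_P(1)$. Changing the layers one at a time shows that $\Phi_t-\Phi_0$ has empirical norm $O_P(D\sqrt m)$. Thus $\|f_t^*-f_0^*\|_{\mathbf S}=O_P(D)=o_P(1)$, uniformly on $[0,s]$. ∎

### D.2 Feature learning (Theorem 5.2)

*Part (i).* Let $s=5\log d$. By Theorem 4.4, it suffices to show that $L_{\mathbf S}(\theta(s))\le\sigma^2+o_P(1)$.

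Write $b=W_2$. Index the linear unit by $0$ and the ReLU units by $1$ and $2$. Let $\vartheta=(a,b,u_0,u_1,u_2)$ collect the parameters other than the junk weights, and let

$$\mathcal K=\{\vartheta:\ \|\vartheta\|\le3,\ \|b\|<2,\ \|u_1\|\ge\tfrac12,\ \|u_2\|\ge\tfrac12\}.$$

The cap is inactive on $\mathcal K$. Below, $C$ denotes an absolute constant.

*The population flow.* Let $F(\vartheta)=\mathbb E[(y-f^0_\theta)\nabla_\vartheta f_\theta^0]$. For vectors $u,u'$ at angle $\gamma$, a standard Gaussian integral [24] gives

$$\mathbb E\big[\mathbf 1\{\langle u,x_S\rangle>0\}\,[\langle u',x_S\rangle]_+\,x_S\big]=\frac{(\pi-\gamma)u'+\|u'\|\sin(\gamma)\,u/\|u\|}{2\pi}.$$

Since $|t|$ and $t$ are combinations of $[t]_+$ and $[-t]_+$, this formula shows that $F$ is $C$-Lipschitz on $\mathcal K$.

Let $\bar\vartheta$ solve $\dot{\bar\vartheta}=F(\bar\vartheta)$ from our initialization. By symmetry and balance, it has $a=1$, $u_0=0$, $u_1=-u_2=u$ and $b_1=b_2=\|u\|$. Let $A=\|u\|^2$, and let $\psi$ be the angle between $u$ and $e$. Replacing $e$ by $-e$ if necessary, $\psi(0)\le\pi/2-1/d$ with probability tending to one. The formula above gives

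$$\dot\psi=-\tfrac1\pi(\tfrac\pi2-\psi)\sin\psi,\qquad\dot A=A\,(\nu(\psi)-A),$$

where $\nu(\psi)=\frac2\pi\big(\sin\psi+(\frac\pi2-\psi)\cos\psi\big)\in[2/\pi,1]$. Hence $A\in[2/\pi,1]$ at all times, and the $\frac14$-neighborhood of this trajectory lies in $\mathcal K$. Furthermore,

$$\frac d{dt}\log\frac{\psi}{\pi/2-\psi}=-\frac{\sin\psi}{2\psi}\le-\frac1\pi.$$

So $\psi\le Cd^{1-4/\pi}=o(1)$ for $t\ge4\log d$. Since $\nu(0)=1$, it follows that $A(s)\to1$. Thus $\|\bar\vartheta(s)-\vartheta^*\|\to0$, where $\vartheta^*=(1,(1,1),0,e,-e)$ represents the Bayes predictor.

*Comparison with the actual flow.* We claim that, uniformly while $t\le s$ and $\vartheta\in\mathcal K$,

$$\|\dot\vartheta-F(\vartheta)\|=O_P(d^3\tau^{1/3}).\tag{8}$$

We use the following maximal inequality [25, Theorems 2.6.4 and 2.14.1]. For a fixed function $q$, the expected supremum, over intersections $H$ of two halfspaces in $\mathbb R^d$, of the difference between the empirical and population means of $q\mathbf 1_H$ is at most $C\|q\|_{\mathcal D}\sqrt{d/n}$.

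Let $z_i=\sum_{k=0}^2|\langle v_k,x_{J,i}\rangle|$ and $\Xi_i=1+|y_i|+\|x_{S,i}\|$. By (1) and (2), $\|z\|_{\mathbf S}=O_P(\tau\sqrt s)$. Also $\|\Xi^2\|_{\mathbf S}=O_P(d)$.

The slope of ReLU unit $k$ at sample $i$ equals $\mathbf 1\{\langle u_k,x_{S,i}\rangle>0\}$ unless $z_i>\tau^{2/3}$ or $|\langle u_k,x_{S,i}\rangle|\le\tau^{2/3}$. By Markov's inequality and the maximal inequality, the fraction of exceptional samples is $\eta=O_P(s\tau^{2/3}+\sqrt{d/n})$. Deleting the junk from the formula for $\dot\vartheta$, and using these indicators as slopes, therefore changes it by at most

$$C\big(\|z\|_{\mathbf S}\|\Xi\|_{\mathbf S}+\|z\|_{\mathbf S}^2+\|\Xi^2\|_{\mathbf S}\sqrt\eta\big)=O_P(d^2\tau^{1/3}).$$

Here we used $n^{-1/2}\le\tau\le1$.

After this change, each of the $O(d)$ coordinates is a combination, with bounded coefficients, of $O(d^2)$ empirical means of functions $q\mathbf 1_H$. Each $q$ is a product of two coordinates of $(x_S,y)$. Replacing these means by expectations gives $F(\vartheta)$, and by the maximal inequality costs $O_P(d^3/\sqrt n)$. This proves (8).

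By Grönwall's inequality, until time $s$ or the first exit from $\mathcal K$,

$$\|\vartheta(t)-\bar\vartheta(t)\|\le se^{Cs}\,O_P(d^3\tau^{1/3}).$$

This is $o_P(1)$ if $C_0$ is large enough. So with probability tending to one there is no exit, and $\|\vartheta(s)-\vartheta^*\|=o_P(1)$. Since $\|X_S\|/\sqrt n=O_P(1)$,

$$\rho(s)\le\|\epsilon\|_{\mathbf S}+C\frac{\|X_S\|}{\sqrt n}\|\vartheta(s)-\vartheta^*\|+C\|z\|_{\mathbf S}=\sigma+o_P(1).$$

*Part (ii).* This is a standard dimension argument; see [14]. Fix an even integer $j$ with $n=o(d^j)$. Let $h_e$ be the normalized Hermite polynomial of degree $j$ in $\langle e,x_S\rangle$. The projection of $|\langle e,x_S\rangle|$ onto the degree-$j$ Hermite polynomials of $x_S$ is $\mu_jh_e$, where $\mu_j\ne0$ depends only on $j$.

The same projection maps the kernel span to a space of dimension at most $n$ that is independent of $e$. Let $P$ be the orthogonal projection onto that space. The excess risk is at least $\mu_j^2(1-\|Ph_e\|_{\mathcal D}^2)$. With $e'$ an independent copy of $e$,

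$$\mathbb E_e\|Ph_e\|_{\mathcal D}^2\le\|P\|_{\mathrm{HS}}\,\|\mathbb E_e\,h_e\otimes h_e\|_{\mathrm{HS}}\le\sqrt{n\,\mathbb E\langle e,e'\rangle^{2j}}=O\big(\sqrt{n/d^j}\big)\to0.$$

So the average excess risk is at least $\mu_j^2-o(1)$. ∎
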